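\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KSD}{\operatorname{KSD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\Hk}{\mathcal{H}_K}
\newcommand{\St}{\mathcal{T}}
\newcommand{\Qa}{Q_{\alpha\mid P}}
\newcommand{\Sub}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Short proofs of the kernel Stein certificates for\\ R\'enyi differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'enyi differential privacy asks for bounds on the R\'enyi divergence between output distributions. Wirth, Trauthwein and Reinert showed that the kernel Stein discrepancy of an escort distribution is the maximal first variation of this divergence, and that it certifies privacy for Gaussian, Laplace and exponential mechanisms. We give simpler, self-contained proofs of these results, with the same constants and no additional assumptions. The first variation follows from one substitution, without a continuity equation or integration by parts. The Laplace certificate is read off from two tail masses. The Gaussian and exponential certificates, including their task-aware forms, follow from two short identities for the privacy loss.
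\end{abstract}

\section{Introduction}

A statistic computed from personal records can reveal something about each person who contributed to it. Differential privacy \citep{dwork} limits this by requiring that datasets which differ in one record lead to similar output distributions. In R\'enyi differential privacy (RDP) \citep{mironov}, similarity is measured by R\'enyi divergence. The requirement can be narrowed to chosen pairs of secrets, as in Pufferfish privacy \citep{kifer,pierquin}, or to a subspace of outputs \citep{gao}.

Recently, \citet{wtr}, henceforth WTR, linked R\'enyi divergence to the kernel Stein discrepancy (KSD) of an escort distribution. This link is their main result, and it is spread over several statements. Its local form is a first-variation identity (their Proposition~3.1). Its global form consists of privacy certificates: a general bound for exponential families (Theorem~4.13), exact formulas for Gaussian and Laplace noise (Theorems~4.3 and~4.7), and task-aware versions (Theorem~5.3 and Proposition~5.6). We know of no proofs of these statements other than theirs.

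Here we prove all of them from the definitions. We
\begin{enumerate}[noitemsep,topsep=2pt]
\item obtain the first variation from a substitution, after which the Stein operator appears directly as a derivative;
\item obtain the Laplace certificate by multiplying powers of the two tail masses of the escort, so that the displacement cancels;
\item reduce the Gaussian, exponential and task-aware certificates to two identities for the log-likelihood ratio, each proved in a few lines.
\end{enumerate}
The first two arguments take a different route from WTR. The third keeps their outline, which the hypotheses of the theorem largely dictate, and shortens both of the identities it rests on.

The tools have precedents. Transferring a perturbation to the reference measure is how \citet{liuwang} differentiate Kullback--Leibler divergence. For R\'enyi divergence, the same substitution is used with a Gaussian reference by \citet[Appendix~H.1]{bourabee}, and derivatives along kernelized flows are studied by \citet{sun}. The score formula for the KSD is due to \citet{llj} and \citet{chwialkowski}; we use the Bochner integral argument of the latter, see also \citet{barp} for matrix-valued kernels. Treating the log-likelihood ratio as a sufficient statistic follows \citet{grunwald} and \citet{brekelmans}; the latter also write Kullback--Leibler divergence as an integrated variance.

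\section{Preliminaries}

\textbf{Notation and definitions.}
Fix $\alpha>1$. Let $P,Q$ have strictly positive densities $p,q$ on $\R^d$, and call $\ell=\log(q/p)$ the \emph{privacy loss}. We assume throughout that $Z:=\E_P\,e^{\alpha\ell}<\infty$. The \emph{R\'enyi divergence} is $D_\alpha(Q\|P)=(\alpha-1)^{-1}\log Z$. For $t\in[0,\alpha]$, the \emph{escort of order $t$} is
\[
Q_{t\mid P}:=e^{t\ell-\Lambda(t)}P,\qquad \Lambda(t):=\log\E_P\,e^{t\ell}.
\]
We write $\E_t$ and $\Var_t$ for expectation and variance when $X,Y$ are independent with law $Q_{t\mid P}$. A mechanism is \emph{$(\alpha,\varepsilon)$-RDP} if $D_\alpha(Q\|P)\le\varepsilon$ whenever $P,Q$ are its output laws on two datasets differing in one entry. The Jacobian of a map $\phi$ is $J_\phi$.

\medskip\noindent
\textbf{The Langevin KSD.}
Let $s_P=\nabla\log p$, understood almost everywhere in the Laplace case, and let $\St_P\phi=\nabla\cdot\phi+s_P^\top\phi$ be the Stein operator. Let $K:\R^d\times\R^d\to\R^{d\times d}$ be a continuous positive semidefinite kernel whose reproducing kernel Hilbert space $\Hk$ consists of $C^1$ vector fields. The \emph{escort KSD} is
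\[
\KSD_K(P,\Qa):=\sup_{\|\phi\|_{\Hk}\le1}\bigl|\E_\alpha[\St_P\phi]\bigr|.
\]
As in WTR, it is part of this definition that $\E_\alpha|\St_P\phi|<\infty$ for every $\phi\in\Hk$.

\section{R\'enyi divergence and the escort KSD}\label{sec:link}

We begin with the local statement. For a vector field $\phi$, let $Q_\tau=(I+\tau\phi)_\#Q$ be the pushforward of $Q$ under $x\mapsto x+\tau\phi(x)$, and let $q_\tau$ be its density.

\begin{theorem}[First variation; WTR, Proposition 3.1]\label{thm:var}
Let $p$ be $C^1$. Suppose that each $\phi\in\Hk$ has bounded Jacobian and admits some $G\in L^1(\R^d)$ with
\begin{equation}\label{eq:dom}
p^{1-\alpha}\,|q_\tau^\alpha-q^\alpha|\le|\tau|\,G\qquad\text{for all small }|\tau|.
\end{equation}
Then $\frac{\mathrm d}{\mathrm d\tau}D_\alpha(Q_\tau\|P)\big|_{\tau=0}=-\E_\alpha[\St_P\phi]$, and hence
\[
\sup_{\|\phi\|_{\Hk}\le1}\left|\frac{\mathrm d}{\mathrm d\tau}D_\alpha(Q_\tau\|P)\Big|_{\tau=0}\right|=\KSD_K(P,\Qa).
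\]
\end{theorem}

\begin{remark}[Comparison]
WTR differentiate the inverse of $I+\tau\phi$, and the Jacobian determinant evaluated along that inverse, to derive a continuity equation for $q_\tau$. They then integrate by parts and recombine the resulting integrals. The proof in Appendix~\ref{app:link} needs none of these steps and never differentiates $q$. Nor does it invoke their further assumptions that $\|\phi\|$ and $\phi^\top\nabla\ell$ are integrable under the escort.
\end{remark}

For the global statements we express both quantities through the privacy loss. Define the tent function
\[
w(t):=\min\Bigl\{t,\frac{\alpha-t}{\alpha-1}\Bigr\},\qquad 0\le t\le\alpha,
\]
which has its peak $w(1)=1$ and area $\alpha/2$.

\begin{proposition}[R\'enyi divergence]\label{prop:renyi}
We have $D_\alpha(Q\|P)=\int_0^\alpha w(t)\Var_t(\ell)\dd t$.
\end{proposition}

\begin{proposition}[Escort KSD]\label{prop:ksd}
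Under the conditions of Appendix~\ref{app:setup},
\[
\KSD_K(P,\Qa)^2=\alpha^2\,\E_\alpha\bigl[\nabla\ell(X)^\top K(X,Y)\nabla\ell(Y)\bigr].
\]
\end{proposition}

For exponential families these are Propositions~4.9 and~4.10 of WTR; see also their Appendix~C.2. We prove them in Appendices~\ref{app:link} and~\ref{app:setup}, respectively.

\section{The escort KSD as privacy certificate}\label{sec:cert}

In this section $P$ and $Q$ are the output laws for two neighbouring datasets.

\subsection{The Gaussian mechanism}\label{ssec:gauss}

Let $P=\mathcal N(m,\Sigma)$ and $Q=\mathcal N(m+\delta,\Sigma)$ with $\Sigma\succ0$. For $B\succ0$ and $A\succeq0$ put
\[
k_B(x,y)=e^{-\frac12(x-y)^\top B^{-1}(x-y)},\qquad K_{B,A}=k_B\,A,\qquad c_{B,\Sigma}=\det(I+2\Sigma B^{-1})^{-1/2}.
\]

\begin{theorem}[WTR, Theorem 4.3]\label{thm:gauss}
With $A=\Sigma$,
\[
D_\alpha(Q\|P)=\frac{1}{2\alpha c_{B,\Sigma}}\KSD_{K_{B,\Sigma}}(P,\Qa)^2.
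\]
A bound $\epsilon$ on the squared KSD for all neighbours therefore gives $(\alpha,\epsilon/(2\alpha c_{B,\Sigma}))$-RDP.
\end{theorem}

\subsection{The Laplace mechanism}\label{ssec:lap}

Let $P=\Lap(m,b)$, with density $e^{-|x-m|/b}/(2b)$ on $\R$. Let $Q=\Lap(m+\delta,b)$ and $u=|\delta|/b$.

\begin{theorem}[WTR, Theorem 4.7]\label{thm:lap}
For the kernel $k_0\equiv1$, the number $\kappa_\alpha:=b\KSD_{k_0}(P,\Qa)$ lies in $[0,1)$, and
\begin{gather}
\kappa_\alpha=\alpha\,\frac{e^{(\alpha-1)u}-e^{-\alpha u}}{\alpha e^{(\alpha-1)u}+(\alpha-1)e^{-\alpha u}},\label{eq:lap1}\\
D_\alpha(Q\|P)=-\frac{\log(1-\kappa_\alpha)}{2\alpha-1}-\frac{\alpha\log\bigl(1+\frac{\alpha-1}{\alpha}\kappa_\alpha\bigr)}{(\alpha-1)(2\alpha-1)}.\label{eq:lap2}
\end{gather}
\end{theorem}

\begin{remark}[Comparison]
WTR evaluate the divergence and the KSD separately, the latter through the score formula and a weak Stein identity. They then solve \eqref{eq:lap1} for $u$ and substitute. The proof in Appendix~\ref{app:lap} replaces this by one observation: the arguments of the logarithms in \eqref{eq:lap2} are twice the two tail masses of the escort.
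\end{remark}

\subsection{The exponential mechanism}\label{ssec:exp}

Let $P_\eta$ have density proportional to $e^{\eta^\top T(x)}h_0(x)$, where $T:\R^d\to\R^r$ is differentiable and $h_0>0$ is smooth. The dataset determines $\eta$. Write $P=P_\eta$, $Q=P_{\eta+\delta}$ and $\eta_t=\eta+t\delta$, and suppose that $P_{\eta_t}$ exists for $0\le t\le\alpha$. Following WTR, we impose the conditions of Appendix~\ref{app:setup}, suppose that
\[
G_K(\eta_\alpha):=\E_{X,Y\sim P_{\eta_\alpha}}\bigl[J_T(X)K(X,Y)J_T(Y)^\top\bigr]
\]
exists, and make two assumptions. The constants $C,\kappa\in(0,\infty)$ are common to all pairs compared.

\begin{assumption}[Poincar\'e inequality]\label{ass:p}
For $0\le t\le\alpha$,
\[
\Var_{P_{\eta_t}}(\delta^\top T)\le C\,\E_{P_{\eta_t}}\|J_T^\top\delta\|^2.
\]
\end{assumption}

\begin{assumption}[Coercivity]\label{ass:c}
We have
\[
\bar J:=\frac2\alpha\int_0^\alpha w(t)\,\E_{P_{\eta_t}}\|J_T^\top\delta\|^2\dd t\le\frac1\kappa\,\delta^\top G_K(\eta_\alpha)\delta.
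\]
\end{assumption}

Splitting the integral at $t=1$ gives $\bar J$ in the form used by WTR.

\begin{theorem}[WTR, Theorem 4.13]\label{thm:exp}
If Assumptions~\ref{ass:p} and~\ref{ass:c} hold, then
\begin{equation}\label{eq:exp}
D_\alpha(Q\|P)\le\frac{C}{2\alpha\kappa}\KSD_K(P,\Qa)^2.
\end{equation}
A bound $\epsilon$ on the squared KSD for all neighbours therefore gives $(\alpha,C\epsilon/(2\alpha\kappa))$-RDP.
\end{theorem}

\begin{remark}[Comparison]
As in WTR, the only inequalities in the proof are the two assumptions, so the work lies in Propositions~\ref{prop:renyi} and~\ref{prop:ksd}. For the first, WTR start from the multivariate log-partition formula and integrate by parts on two intervals to reach an average of Fisher matrices. We instead recognise $w(t)$ as the probability that $t$ lies in a random interval. For the second, a single Bochner integral replaces their construction and pointwise identification of a Riesz representer.

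Neither step uses the exponential family. Thus minimality, which WTR assume, is not needed. Moreover, \eqref{eq:exp} holds for any pair $P,Q$ that satisfies the conditions of Appendix~\ref{app:setup} and the two assumptions, with $\ell$ and $\nabla\ell$ in place of $\delta^\top T$ and $J_T^\top\delta$.
\end{remark}

\section{Task-aware certificates for R\'enyi Pufferfish privacy}\label{sec:task}

A Pufferfish framework lists priors on the dataset and ordered pairs of events, called secrets. A \emph{protected pair} $(P,Q)$ consists of the output laws under a listed prior, conditioned on the two secrets of a listed pair, both having positive probability. \emph{R\'enyi Pufferfish privacy} (RPP) bounds $D_\alpha(Q\|P)$ over protected pairs \citep{pierquin}.

Let the columns of $U$ be an orthonormal basis of a public subspace $\Sub\subseteq\R^d$. The \emph{task-aware RPP} of WTR asks for the same bound after the output is mapped by $U^\top$.

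\begin{theorem}[WTR, Theorem 5.3]\label{thm:task}
Let $P,Q$ be as in Subsection~\ref{ssec:gauss}, and put $A_\Sub=\Sigma U(U^\top\Sigma U)^{-1}U^\top\Sigma$. Then
\[
D_\alpha\bigl((U^\top)_\#Q\,\big\|\,(U^\top)_\#P\bigr)=\frac{1}{2\alpha c_{B,\Sigma}}\KSD_{K_{B,A_\Sub}}(P,\Qa)^2.
\]
When $\Sigma^{-1}\delta\in\Sub$, both sides equal $D_\alpha(Q\|P)$.
\end{theorem}

\begin{proposition}[WTR, Proposition 5.6]\label{prop:task}
Suppose that every protected pair is as in Subsection~\ref{ssec:exp} and satisfies Assumptions~\ref{ass:p} and~\ref{ass:c} with $K=k\,UU^\top$, for a scalar kernel $k$. Then \eqref{eq:exp} holds for every protected pair, so a uniform bound on the KSD gives RPP.
\end{proposition}

\section{Conclusion}

We have reproved the first-variation identity and the privacy certificates of WTR by short direct arguments. The proofs also show that the first variation needs no smoothness of $q$, and that the general certificate needs no parametric model. The latter may be useful for Pufferfish privacy, where conditioning on a secret typically produces a mixture. The constants $C$ and $\kappa$ must still be found for each mechanism.

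\subsection*{AI use statement}

This paper, including its proofs, was written by an AI system. It has not been checked by a human reader or a proof assistant.

\begin{thebibliography}{99}\small

\bibitem[Barp et~al.(2019)]{barp}
A.~Barp, F.-X. Briol, A.~B. Duncan, M.~Girolami and L.~Mackey. Minimum Stein discrepancy estimators. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem[Bou-Rabee et~al.(2026)]{bourabee}
N.~Bou-Rabee, S.~Mitra and A.~Wibisono. Tail-sensitive KL and R\'enyi convergence of unadjusted Hamiltonian Monte Carlo via one-shot couplings. arXiv:2601.09019, 2026.

\bibitem[Brekelmans et~al.(2020)]{brekelmans}
R.~Brekelmans, V.~Masrani, F.~Wood, G.~Ver~Steeg and A.~Galstyan. All in the exponential family: Bregman duality in thermodynamic variational inference. arXiv:2007.00642, 2020.

\bibitem[Chwialkowski et~al.(2016)]{chwialkowski}
K.~Chwialkowski, H.~Strathmann and A.~Gretton. A kernel test of goodness of fit. In \emph{International Conference on Machine Learning}, pages 2606--2615, 2016.

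\bibitem[Dwork(2006)]{dwork}
C.~Dwork. Differential privacy. In \emph{International Colloquium on Automata, Languages, and Programming}, pages 1--12, 2006.

\bibitem[Gao et~al.(2022)]{gao}
J.~Gao, R.~Gong and F.-Y. Yu. Subspace differential privacy. In \emph{AAAI Conference on Artificial Intelligence}, volume~36, pages 3986--3995, 2022.

\bibitem[Gr\"unwald(2007)]{grunwald}
P.~D. Gr\"unwald. \emph{The Minimum Description Length Principle}, Chapter~19. MIT Press, 2007.

\bibitem[Kifer and Machanavajjhala(2014)]{kifer}
D.~Kifer and A.~Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. \emph{ACM Transactions on Database Systems}, 39(1):1--36, 2014.

\bibitem[Liu et~al.(2016)]{llj}
Q.~Liu, J.~Lee and M.~Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. In \emph{International Conference on Machine Learning}, pages 276--284, 2016.

\bibitem[Liu and Wang(2016)]{liuwang}
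Q.~Liu and D.~Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem[Mironov(2017)]{mironov}
I.~Mironov. R\'enyi differential privacy. In \emph{IEEE Computer Security Foundations Symposium}, pages 263--275, 2017.

\bibitem[Pierquin et~al.(2024)]{pierquin}
C.~Pierquin, A.~Bellet, M.~Tommasi and M.~Boussard. R\'enyi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas. In \emph{International Conference on Machine Learning}, 2024.

\bibitem[Sun and Richt\'arik(2022)]{sun}
L.~Sun and P.~Richt\'arik. Improved Stein variational gradient descent with importance weights. arXiv:2210.00462, 2022.

\bibitem[Wirth et~al.(2026)]{wtr}
L.~C. Wirth, T.~Trauthwein and G.~Reinert. Task-aware kernel Stein certificates for R\'enyi differential privacy. arXiv:2610.23798, 2026.

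\end{thebibliography}

\appendix

\section{KSD setup}\label{app:setup}

The escort has score $s_P+\alpha\nabla\ell$. Proposition~\ref{prop:ksd} assumes that
\begin{itemize}[noitemsep,topsep=2pt]
\item $\E_\alpha[\St_{\Qa}\phi]=0$ for every $\phi\in\Hk$;
\item $\E_\alpha\sqrt{\nabla\ell(X)^\top K(X,X)\nabla\ell(X)}<\infty$.
\end{itemize}
Both follow from the standing conditions in Appendix~A of WTR for the pair $(P,\Qa)$. The second is their moment condition. For the first, let $f$ be the escort density, so that $f\,\St_{\Qa}\phi=\nabla\cdot(f\phi)$. Their Stein class condition makes this function integrable and makes the flux of $f\phi$ through large spheres tend to zero. The divergence theorem then gives the first condition.

\begin{proof}[Proof of Proposition~\ref{prop:ksd}]
Since $K$ is continuous, $\Hk$ is separable, and the second condition says that the Bochner integral $h:=\E_\alpha[K(\cdot,X)\nabla\ell(X)]\in\Hk$ exists. As $\St_P\phi=\St_{\Qa}\phi-\alpha\nabla\ell^\top\phi$, the first condition and the reproducing property give
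\[
\E_\alpha[\St_P\phi]=-\alpha\,\E_\alpha[\nabla\ell^\top\phi]=-\alpha\langle h,\phi\rangle_{\Hk}.
\]
Hence the squared KSD is $\alpha^2\langle h,h\rangle_{\Hk}=\alpha^2\,\E_\alpha[\nabla\ell(X)^\top K(X,Y)\nabla\ell(Y)]$.
\end{proof}

\section{Proofs deferred from the main text}

\subsection{Proofs for Section~\ref{sec:link}}\label{app:link}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
As $\phi$ is Lipschitz, for small $|\tau|$ the map $\Phi_\tau=I+\tau\phi$ is a $C^1$ diffeomorphism of $\R^d$ (by the contraction principle and the inverse function theorem), with $\det J_{\Phi_\tau}>0$ and $\|\Phi_\tau(x)\|\ge\|x\|/2-1$. Put
\[
F_\tau=\frac{q_\tau^\alpha\,p^{1-\alpha}}{Z},\qquad
W_\tau(x)=\frac{p(x+\tau\phi(x))}{p(x)}\,\det\bigl(I+\tau J_\phi(x)\bigr).
\]
Then $W_0=1$ and $\partial_\tau W_\tau|_{\tau=0}=s_P^\top\phi+\operatorname{tr}J_\phi=\St_P\phi$.

Fix $\chi\in C_c^1(\R^d)$ with $0\le\chi\le1$ and $\chi(0)=1$, and let $\chi_n=\chi(\cdot/n)$. Since $(q_\tau\circ\Phi_\tau)\det J_{\Phi_\tau}=q$, the substitution $y=\Phi_\tau(x)$ gives
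\[
\int\chi_nF_\tau\dd y=\E_\alpha\bigl[(\chi_n\circ\Phi_\tau)\,W_\tau^{1-\alpha}\bigr].
\]
The integrand on the right and its $\tau$-derivative are continuous in $(\tau,x)$ and vanish outside a ball independent of $\tau$. Hence
\begin{equation}\label{eq:cut}
\frac{\mathrm d}{\mathrm d\tau}\int\chi_nF_\tau\dd y\,\Big|_{\tau=0}
=\E_\alpha\bigl[\nabla\chi_n^\top\phi+(1-\alpha)\chi_n\St_P\phi\bigr].
\end{equation}

Now let $n\to\infty$. On the support of $\chi_n$ we have $\|\nabla\chi_n\|=O(1/n)$ and $\|\phi\|=O(n)$, so $\nabla\chi_n^\top\phi$ is uniformly bounded and tends to zero pointwise. By dominated convergence, \eqref{eq:cut} tends to $(1-\alpha)\E_\alpha[\St_P\phi]$. By \eqref{eq:dom}, the difference quotients at $0$ of $\int\chi_nF_\tau$ and $\int F_\tau$ differ by at most $Z^{-1}\int(1-\chi_n)G$, which is independent of $\tau$ and tends to zero. Thus $\int F_\tau$ has derivative $(1-\alpha)\E_\alpha[\St_P\phi]$ at $0$. The claim follows because $\int F_0=1$ and
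\[
D_\alpha(Q_\tau\|P)=D_\alpha(Q\|P)+\frac1{\alpha-1}\log\int F_\tau\dd y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:renyi}]
Since $e^{t\ell}\le1+e^{\alpha\ell}$, the cumulant function $\Lambda$ is continuous on $[0,\alpha]$ and smooth inside, with $\Lambda''(t)=\Var_t(\ell)\ge0$. Also $\Lambda(0)=\Lambda(1)=0$. Let $\xi$ be uniform on $(0,1)$ and $\zeta$ uniform on $(1,\alpha)$. Then $\E\Lambda'(\xi)=0$ and $\E\Lambda'(\zeta)=\Lambda(\alpha)/(\alpha-1)$, while $\Pr(\xi<t<\zeta)=w(t)$. By Tonelli's theorem,
\[
D_\alpha(Q\|P)=\E\bigl[\Lambda'(\zeta)-\Lambda'(\xi)\bigr]=\E\int_\xi^\zeta\Var_t(\ell)\dd t=\int_0^\alpha w(t)\Var_t(\ell)\dd t.\qedhere
\]
\end{proof}

\subsection{Proof for Subsection~\ref{ssec:gauss}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Here $\ell$ is affine with gradient $g=\Sigma^{-1}\delta$, and $Q_{t\mid P}=\mathcal N(m+t\delta,\Sigma)$. So $\Var_t(\ell)=g^\top\Sigma g$, and $\E_\alpha k_B(X,Y)=c_{B,\Sigma}$ because $X-Y\sim\mathcal N(0,2\Sigma)$. The conditions of Appendix~\ref{app:setup} hold, since $K_{B,A}$ is bounded and the fields in its RKHS are bounded with bounded derivatives. Propositions~\ref{prop:renyi} and~\ref{prop:ksd} give
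\begin{equation}\label{eq:gauss}
D_\alpha(Q\|P)=\frac\alpha2\,g^\top\Sigma g,\qquad
\frac{\KSD_{K_{B,A}}(P,\Qa)^2}{2\alpha c_{B,\Sigma}}=\frac\alpha2\,g^\top Ag.
\end{equation}
Take $A=\Sigma$.
\end{proof}

\subsection{Proof for Subsection~\ref{ssec:lap}}\label{app:lap}

\begin{proof}[Proof of Theorem~\ref{thm:lap}]
The unit ball for $k_0$ consists of the constants in $[-1,1]$, so $\kappa_\alpha=b\,|\E_\alpha s_P|$. This number and $D_\alpha$ are unchanged by translating, reflecting and rescaling, so take $m=0$, $b=1$ and $\delta=u\ge0$.

The escort density $f(x)=e^{-\alpha|x-u|+(\alpha-1)|x|}/(2Z)$ has logarithmic slopes $1$, $2\alpha-1$ and $-1$ on $(-\infty,0)$, $(0,u)$ and $(u,\infty)$. These intervals therefore have masses $f(0)$, $(f(u)-f(0))/(2\alpha-1)$ and $f(u)$. Put
\[
\lambda:=2f(0)=e^{-\alpha u}/Z,\qquad \mu:=2f(u)=e^{(\alpha-1)u}/Z.
\]
The masses sum to one, and $u$ cancels from $\lambda^{\alpha-1}\mu^\alpha$:
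\begin{equation}\label{eq:tails}
(\alpha-1)\lambda+\alpha\mu=2\alpha-1,\qquad \lambda^{\alpha-1}\mu^\alpha=Z^{-(2\alpha-1)}.
\end{equation}
As $0<\lambda\le\mu$, the first relation forces $\lambda\le1$. Since $s_P=-\operatorname{sgn}$, we have $\E_\alpha s_P=2f(0)-1=\lambda-1$. Thus $\kappa_\alpha\in[0,1)$ and
\[
\lambda=1-\kappa_\alpha,\qquad \mu=1+\tfrac{\alpha-1}{\alpha}\kappa_\alpha.
\]
Taking logarithms in the second relation of \eqref{eq:tails} gives \eqref{eq:lap2}. Finally, the last display gives $\kappa_\alpha=\alpha(\mu-\lambda)/(\alpha\mu+(\alpha-1)\lambda)$, which is \eqref{eq:lap1} once $Z$ is cancelled.
\end{proof}

\subsection{Proof for Subsection~\ref{ssec:exp}}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Here $\ell=\delta^\top T+\text{const}$, so $\nabla\ell=J_T^\top\delta$ and $Q_{t\mid P}=P_{\eta_t}$. Proposition~\ref{prop:renyi}, the two assumptions and Proposition~\ref{prop:ksd} give, in turn,
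\[
D_\alpha(Q\|P)=\int_0^\alpha w(t)\Var_t(\ell)\dd t
\le\frac{\alpha C}{2}\bar J
\le\frac{\alpha C}{2\kappa}\,\delta^\top G_K(\eta_\alpha)\delta
=\frac{C}{2\alpha\kappa}\KSD_K(P,\Qa)^2.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:task}}

\begin{proof}[Proof of Theorem~\ref{thm:task}]
The projected laws are Gaussian with covariance $U^\top\Sigma U$ and displacement $U^\top\delta=U^\top\Sigma g$. By the first formula in \eqref{eq:gauss}, applied to them, their divergence is
\[
\frac\alpha2\,(U^\top\Sigma g)^\top(U^\top\Sigma U)^{-1}(U^\top\Sigma g)=\frac\alpha2\,g^\top A_\Sub\,g.
\]
The second formula in \eqref{eq:gauss} now gives the identity. Since $A_\Sub U=\Sigma U$, for $g\in\Sub$ we have $g^\top A_\Sub\,g=g^\top\Sigma g$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:task}]
The proof of Theorem~\ref{thm:exp} treats one pair at a time and allows any kernel. Apply it to each protected pair with $K=k\,UU^\top$.
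\end{proof}

\end{document}
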